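\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cal}{\operatorname{cal}}
\newcommand{\Und}{\operatorname{und}_\alpha}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Conformal predictive densities as likelihoods:\\
the minimax coverage error of a Bayes update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main reason for extracting densities from conformal predictive distributions is to insert them into Bayes' rule and infer an uncertain feature. Marginal validity of the predictive distribution does not carry over to the resulting posterior. We determine how much validity can be retained. Suppose that the feature takes $k\ge3$ values, the observation is $d$-dimensional, and there are $n$ calibration points per value. Among all methods that estimate Lipschitz densities to $L^1$ accuracy $\eps$, the smallest distribution-free posterior coverage error, taken over all priors, is of order $1/(n\eps^{\min\{d,k-2\}})$, provided that $n$ exceeds an explicit power of $1/\eps$. The upper bound controls the whole posterior probability integral transform. It is attained by a common-knot version of quantile matching and by a recalibration algorithm for arbitrary density models. The lower bound allows randomization and concerns only the undercoverage of a single central credible interval. In particular, no consistent density method retains the conformal error $O(1/n)$ after a Bayes update. Binary features are an exception: there the error can be made smaller than any fixed power of $1/n$.
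\end{abstract}

\section{Introduction}
The calibration of a probabilistic forecast is commonly measured by the distance of its probability integral transform (PIT) from the uniform law. Conformal predictive distributions control this distance in finite samples without a model for the data \citep{vovk2005,vovk2019}. They can also be made universally consistent in the sense of weak convergence \citep{vovk2017}. Since they are step functions, a further operation is needed to obtain a density. \citet{marx} use interpolation. \citet{tudor} introduce \emph{quantile matching}, which keeps $K$ conformal quantiles out of $n$ calibration points and has PIT error at most $1/K+1/(n+1)$, and they combine it with kernel smoothing.

The application that \citet{tudor} single out as most important is inverse inference. A valuation model supplies a density $q(y\mid\theta,x)$ for the price of a house, one characteristic $\theta$, such as the energy label, is uncertain, and a user with a prior for $\theta$ treats $q$ as a likelihood. Their guarantees concern the PIT of $y$ and leave the posterior of $\theta$ open. Remark~\ref{rem:example} below shows that this posterior can undercover by a fixed amount however large the calibration set is.

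We therefore ask for densities whose posteriors are marginally calibrated, whatever the data distribution and whichever correct prior the user brings. Coverage under every prior is the criterion by which \citet{monahan} proposed to judge a substitute likelihood. For a fixed prior, uniformity of the posterior PIT is the basis of simulation-based calibration \citep{cook,modrak}. A constant likelihood passes these tests, because it returns the prior. The question is thus how well calibrated an \emph{accurate} likelihood can be.

A change of prior is also known as label shift, and the closest earlier work is that of \citet{podkopaev}. They bin the output of a classifier, reweight it by Bayes' rule, and bound its calibration error with high probability. With $m$ balanced bins their bound is of order $\sqrt{m/n}$, up to logarithms and factors depending on the class weights. Our guarantees are marginal, as in conformal prediction, and are of order $m/n$ uniformly in the prior. \citet{gupta} show that injective post-hoc maps cannot have distribution-free calibration guarantees conditional on the sample. Our lower bound covers all methods, binning included, under a marginal requirement. Label-conditional conformal sets \citep{vovk2005} are valid under every prior, and \citet{choi} studies conformal sets under a family of label shifts. Venn predictors and the systems of \citet{allen} output a set of distributions that contains a calibrated one. These set-valued guarantees do not apply to the Bayes update of a single reported density. To our knowledge, the optimal error of that update has not been determined before.

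Our results are the following.
\begin{itemize}
\item For a feature with $k\ge3$ values and a $d$-dimensional observation, the minimax posterior coverage error at accuracy $\eps$ is of order $1/(n\eps^{\min\{d,k-2\}})$ over an explicit polynomial range (Theorem~\ref{thm:main}). When $d\ge2k+1$, this range extends down to the minimax estimation rate.
\item Densities built on $m$ cells shared by all classes have posterior PIT error at most $(m-1)/n$, for every prior and every number of classes (Theorem~\ref{thm:hist}).
\item Any density model can be recalibrated to error $O(1/(n\eps^{k-2}))$ regardless of $d$. For $k=2$ the error is smaller than any prescribed power of $1/n$ (Theorem~\ref{thm:wrapper}).
\item These rates cannot be improved for $k\ge3$, even if overcoverage is allowed and only one credible level is of interest (Theorem~\ref{thm:lower}). Consequently, undercoverage $O(1/n)$ is incompatible with consistency (Corollary~\ref{cor:consistent}).
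\end{itemize}

Section~\ref{sec:setup} defines posterior calibration and states the main theorem. Sections~\ref{sec:hist} and~\ref{sec:wrapper} give the two constructions. Section~\ref{sec:identities} converts a bound on undercoverage into two-sided identities, from which Section~\ref{sec:lower} derives the lower bound. One technical proof is deferred to the appendix.

\section{Posterior calibration}\label{sec:setup}
Let $\theta\in\{1,\dots,k\}$ be the uncertain feature, whose values we call classes. Let $Z\in[0,1]^d$ collect the response and any observed covariates. A \emph{model} is a tuple $P=(P_1,\dots,P_k)$ of arbitrary probability measures, where $P_j$ is the law of $Z$ given $\theta=j$. The calibration set consists of $n$ draws from each $P_j$, all independent.

A \emph{density method} is a measurable, possibly randomized, map from the calibration set to Lebesgue probability densities $\hat q_1,\dots,\hat q_k$. It does not see the prior $\pi$. Independently of the method and its data, we draw $\theta\sim\pi$, $Z\sim P_\theta$ and an independent $\tau\sim\mathrm{Unif}[0,1]$. The reported likelihood is $L=(\hat q_1(Z),\dots,\hat q_k(Z))$. For $z=(x,y)$, the posterior proportional to $\pi_j\hat q_j(z)$ is the update of the prior $p(j\mid x)\propto\pi_j\hat q_j(x)$ by the predictive density $\hat q_j(y\mid x)$.

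\begin{definition}[Posterior PIT]
The posterior PIT is
\[
H_\pi=\frac{\sum_{i<\theta}\pi_iL_i+\tau\pi_\theta L_\theta}{\sum_i\pi_iL_i}.
\]
If the denominator vanishes, $L$ is replaced by $\one=(1,\dots,1)$, so that the prior is returned.
\end{definition}

The event $\{\alpha/2<H_\pi\le1-\alpha/2\}$ says that the central credible interval of level $1-\alpha$, with the usual randomization at its endpoints, covers $\theta$.

\begin{definition}[Calibration error and undercoverage]
For a density method and $\alpha\in(0,1)$, put
\begin{align*}
\Cal(P)&=\sup_\pi\sup_{u\in(0,1)}\bigl|\prob(H_\pi\le u)-u\bigr|,\\
\Und(P)&=\sup_\pi\bigl\{1-\alpha-\prob(\alpha/2<H_\pi\le1-\alpha/2)\bigr\}.
\end{align*}
The probabilities include the calibration set and all randomization.
\end{definition}
A point prior gives $H_\pi=\tau$, so $0\le\Und\le2\Cal$.

\begin{definition}[Accuracy]
Let $\mathcal F$ be the set of models whose densities $p_1,\dots,p_k$ are $1$-Lipschitz. We write $\mathcal M_n(\eps)$ for the set of density methods with $\sup_{P\in\mathcal F}\max_j\E\|\hat q_j-p_j\|_1\le\eps$.
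\end{definition}

\begin{remark}[Conformal validity does not survive the update]\label{rem:example}
Let $k=2$, $P_1=P_2=\mathrm{Unif}[0,1]$ and $\pi=(\frac12,\frac12)$. Take finite differences of the conformal predictive distribution of each class, so that $\hat q_j(z)$ is inversely proportional to the gap of the $j$th sample containing $z$. The two gaps, multiplied by $n$, converge to independent $\mathrm{Gamma}(2)$ variables. The posterior probability of class $1$ therefore converges to $B\sim\mathrm{Beta}(2,2)$, independent of $\theta$, and
\[
\prob(H_\pi\le u)\to\tfrac12\E\min\{1,u/B\}+\tfrac12\E\frac{(u-B)_+}{1-B}=\tfrac32u-\tfrac32u^2+u^3 .
\]
The $90\%$ interval has limiting coverage $85.7\%$, although the PIT of the response has error $O(1/n)$.
\end{remark}

We can now state the main result. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\begin{theorem}[Minimax coverage error]\label{thm:main}
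Put $r=\min\{d,k-2\}$. Let $\nu=2d+3$ if $d\le k-2$, and $\nu=\max\{d+2,2k+3\}$ otherwise.
\begin{enumerate}
\item Let $k\ge3$. There are constants $c,C,\eps_0>0$, depending only on $d,k,\alpha$, such that for $0<\eps\le\eps_0$ and $n\ge C\eps^{-\nu}$,
\[
\frac{c}{n\eps^r}\ \le\ \inf_{\mathcal M_n(\eps)}\ \sup_{P\in\mathcal F}\Und(P)\ \le\ 2\inf_{\mathcal M_n(\eps)}\ \sup_{\text{all }P}\Cal(P)\ \le\ \frac{C}{n\eps^r}.
\]
\item Let $k=2$ and $\gamma\ge1$. There is $C=C(d,\gamma)$ such that for $0<\eps\le1$ and $n\ge C\eps^{-\nu}$, some method in $\mathcal M_n(\eps)$ has $\Cal(P)\le n^{-\gamma}$ for all $P$.
\end{enumerate}
\end{theorem}

The minimax $L^1$ risk over $\mathcal F$ is of order $n^{-1/(d+2)}$; see, e.g., \citet{yang}. For $d\ge2k+1$, part~1 thus covers every attainable order of accuracy. In that case the best coverage error of a rate-optimal density estimator is of order $n^{-1+(k-2)/(d+2)}$. The theorem is proved at the end of Section~\ref{sec:lower}.

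Both constructions rest on the standard fact that the exact likelihood of a statistic gives a calibrated posterior. A matrix is called stochastic if its rows are probability vectors.

\begin{lemma}\label{lem:exact}
Let $V$ be a $k\times m$ stochastic matrix. Fix $\pi$ and $u$, and let $F_{jb}$ be the probability over $\tau$ that $H_\pi\le u$ when $\theta=j$ and $L$ is a positive multiple of column $b$ of $V$. Then $\sum_{j,b}\pi_jV_{jb}F_{jb}=u$.
\end{lemma}
\begin{proof}
If $\sum_j\pi_jV_{jb}>0$, divide $[0,1]$ into consecutive intervals with lengths proportional to $\pi_jV_{jb}$. For $\theta=j$, the PIT is uniform on the $j$th interval. Hence $\sum_j\pi_jV_{jb}F_{jb}=u\sum_j\pi_jV_{jb}$. This is trivially true for the other columns, and we sum over $b$.
\end{proof}

\section{Quantile matching with common knots}\label{sec:hist}
In Remark~\ref{rem:example} each class has its own knots, so the likelihood ratio compares estimates made on different intervals. We now use one partition for all classes. Let $S_1,\dots,S_m$ be a partition of $[0,1]^d$ into cells of positive volume, and let $g$ be a positive density. Both are chosen independently of the calibration set. Write $g_b$ for $g$ conditioned on $S_b$, and $N_{jb}$ for the number of calibration points of class $j$ in $S_b$. The \emph{common-cell densities} are
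\begin{equation}\label{eq:hist}
\hat q_j=\sum_{b=1}^m\frac{N_{jb}}n\,g_b .
\end{equation}
This is a form of histogram binning. Its marginal error turns out to be the square of the order $\sqrt{m/n}$ given by concentration. As for Venn predictors, the proof compares counts that differ by one observation.

\begin{theorem}\label{thm:hist}
For every $k$, $n$ and $P$, the densities \eqref{eq:hist} satisfy $\Cal(P)\le(m-1)/n$.
\end{theorem}
\begin{proof}
Fix $\pi$ and $u$, and put $W_{jb}=P_j(S_b)$. Lemma~\ref{lem:exact} with $V=(N_{jb}/n)$ gives
\begin{equation}\label{eq:histerr}
\prob(H_\pi\le u)-u=\sum_j\pi_j\sum_b\E\Bigl[\Bigl(W_{jb}-\frac{N_{jb}}n\Bigr)F_{jb}\Bigr].
\end{equation}
Fix $b$ and a class $j$ with $\pi_j>0$, and condition on the samples of the other classes. Then $F_{jb}=F(N)$, where $N=N_{jb}\sim\mathrm{Bin}(n,p)$ and $p=W_{jb}$. For $t\ge1$, $F(t)$ is $u+\beta/t$ clipped to $[0,1]$, with
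\[
\beta=\frac1{\pi_j}\Bigl(u\sum_{i>j}\pi_iN_{ib}-(1-u)\sum_{i<j}\pi_iN_{ib}\Bigr).
\]
On $t\ge1$, the function $F(t)-u$ does not change sign, $e(t)=|F(t)-u|$ is non-increasing, and $te(t)$ is non-decreasing. Hence $t|F(t)-F(t-1)|\le e(t-1)\le1$ for $t\ge2$. For $t=1$ the bound $1$ is trivial.

Let $N'\sim\mathrm{Bin}(n-1,p)$. From $\E[NF(N)]=np\,\E F(N'+1)$ and $\E F(N)=p\,\E F(N'+1)+(1-p)\E F(N')$ we obtain
\[
\E[(N-np)F(N)]=np(1-p)\,\E[F(N'+1)-F(N')]=(1-p)\,\E\bigl[N\{F(N)-F(N-1)\}\bigr].
\]
Each expectation in \eqref{eq:histerr} is therefore at most $(1-W_{jb})/n$ in absolute value. Finally, $\sum_b(1-W_{jb})=m-1$.
\end{proof}

To measure accuracy, write $\Pi Q=\sum_bQ(S_b)g_b$ for a signed measure $Q$. We identify densities with measures and use $\|\cdot\|_1$ also for the total variation norm. The map $\Pi$ is a contraction, and it fixes $\phi g$ whenever $\phi$ is constant on cells. Hence, for every density $f$ and every such $\phi$,
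\begin{equation}\label{eq:proj}
\|\Pi f-f\|_1\le2\|f-\phi g\|_1,\qquad
\E\|\hat q_j-\Pi P_j\|_1\le\sum_b\sqrt{W_{jb}/n}\le\sqrt{m/n}.
\end{equation}

\begin{remark}[Validity in both directions]
Let $d=1$ and let the $P_j$ be atomless. On a separate sample of $n$ points per class, compute the $K-1$ matched quantiles of \citet{tudor} for each class, and use their union as knots. Theorem~\ref{thm:hist} gives $\Cal\le k(K-1)/n$. The distribution function of $\hat q_j$ agrees at the knots with the empirical one. The events that these two functions are at most $u$ therefore differ only within one cell. Thus the PIT of the response in class $j$ has error at most $1/(n+1)+\E\max_bP_j(S_b)$, which is at most $1/K+O(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{remark}

\section{Recalibrating an arbitrary density model}\label{sec:wrapper}
Suppose that densities $f_1,\dots,f_k$ have been fitted on a training set. Their likelihood vector, taken up to scale, has $k-1$ free coordinates. Binning it at resolution $\eps$ and applying Theorem~\ref{thm:hist} gives an error of order $1/(n\eps^{k-1})$.

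One more dimension can be removed. If the class laws are nearly linearly dependent, the likelihood vectors lie near a hyperplane, and fewer cells suffice. Otherwise we add a little noise to the cell label, tuned so that the noisy label has an almost exactly \emph{known} law in every class. This step is a garbling in the sense of \citet{blackwell}. Like a Bernoulli factory \citep{keane}, it uses samples from an unknown law to simulate a prescribed one.

\begin{theorem}\label{thm:wrapper}
Let $k\ge2$ and $\gamma\ge1$. There is $C=C(k,\gamma)$ with the following property. For any positive densities $f_1,\dots,f_k$, any $0<\eps\le1/2$ and $n\ge C\eps^{-(2k+3)}$, Algorithm~\ref{alg} satisfies, for every $P$ and $j$,
\[
\E\|\hat q_j-f_j\|_1\le\|P_j-f_j\|_1+C\eps,\qquad
\Cal(P)\le\begin{cases}n^{-\gamma},&k=2,\\ C/(n\eps^{k-2}),&k\ge3.\end{cases}
\]
\end{theorem}

\subsection*{The construction}
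Put $f=k^{-1}\sum_jf_j$. Let $S_1,\dots,S_m$ be the level sets of $(\lfloor f_j/(\eps f)\rfloor)_{j<k}$, with null sets absorbed into another cell. Then $m\le(2k/\eps)^{k-1}$. Let $g_b$ be $f$ conditioned on $S_b$, and let $W_{jb}=P_j(S_b)$.

Take $J=\lceil(4k+6)(\gamma+1)\rceil$. Split each class sample into $J+1$ batches of size $n'=\lfloor n/(J+1)\rfloor$, and let $W_0,\dots,W_J$ be the resulting independent empirical estimates of the matrix $W$. Define
\begin{equation}\label{eq:target}
M_0=(1-\eps)I+\frac\eps m\one\one^\top,\qquad V=W_0M_0,\qquad w_b=\frac1k\sum_jV_{jb},\qquad g=\sum_bw_bg_b .
\end{equation}
All entries of $V$ are positive. Call $W_0$ \emph{degenerate} if $\|v^\top W_0\|_1\le\eps$ for some $v\in\R^k$ with $\|v\|_1=1$. Since $W_0$ takes finitely many values, all choices made from it below are measurable.

\emph{Merging.} Suppose that $W_0$ is degenerate. The vectors $s_b=(V_{jb}/w_b)_j$ are non-negative with coordinate sum $k$. We have $\sum_bw_b|\langle v,s_b\rangle|=\|v^\top V\|_1\le\eps$ and $|\sum_jv_j|=|v^\top V\one|\le\eps$. Thus $v'=v-k^{-1}(\sum_jv_j)\one$ is orthogonal to $\one$ and satisfies $\|v'\|_1\ge1/2$ and $\sum_bw_b|\langle v',s_b\rangle|\le2\eps$. The orthogonal projections $s_b'$ of the $s_b$ onto $(v')^\perp$ therefore obey
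\begin{equation}\label{eq:flat}
\sum_bw_b\|s_b-s_b'\|_2\le4\sqrt k\,\eps .
\end{equation}
They have norm at most $k$ and lie in an affine space of dimension $k-2$. Divide them into $m'\le C\eps^{-(k-2)}$ groups of diameter at most $\eps$, with $m'=1$ if $k=2$. Merge the cells in each group.

\emph{Simulating.} For the other case we use the following lemma, proved in Appendix~\ref{app}. For a matrix, $\|\cdot\|$ denotes the largest absolute row sum.

\begin{lemma}\label{lem:sim}
Under the assumptions of Theorem~\ref{thm:wrapper}, when $W_0$ is not degenerate one can compute from $W_0,\dots,W_J$ an $m\times m$ stochastic matrix $M$, with positive entries and $M_{bb}\ge1-\eps$, such that
\[
\E\bigl[\,\|V-W\,\E(M\mid W_0)\|\,;\ W_0\text{ not degenerate}\,\bigr]\le n^{-\gamma}.
\]
\end{lemma}

Let $G_b$ be the distribution function of the first coordinate under $g_b$, and draw an independent $U\sim\mathrm{Unif}[0,1]$. For $z\in S_b$, divide $[0,1)$ into consecutive intervals of lengths $M_{b1},\dots,M_{bm}$. Let $T(z)$ be the index of the interval containing $G_b(z_1)+U$ modulo $1$. We output
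\begin{equation}\label{eq:sim}
\hat q_j(z)=\frac{V_{j,T(z)}}{(wM)_{T(z)}}\,g(z),
\end{equation}
where $w$ is a row vector. For every value of $U$, the set $\{T=b'\}$ has mass $M_{bb'}$ under $g_b$, and hence mass $(wM)_{b'}$ under $g$. So \eqref{eq:sim} is a probability density.

\begin{algorithm}
\caption{Merge-or-Simulate Recalibration}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} Positive densities $f_1,\dots,f_k$, a calibration set, parameters $\eps$ and $\gamma$.
\State Form the cells, the matrices $W_0,\dots,W_J$ and the quantities in \eqref{eq:target}.
\If{$W_0$ is degenerate}
\State Merge the cells and compute \eqref{eq:hist} from batch $1$, with base density $g$.
\Else
\State Compute $M$ as in Lemma~\ref{lem:sim}, draw $U$ and compute \eqref{eq:sim}.
\EndIf
\State \textbf{Output:} The densities $\hat q_1,\dots,\hat q_k$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:wrapper}]
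\emph{Calibration.} Fix $\pi$ and $u$, and condition on $W_0$. In the degenerate case, Theorem~\ref{thm:hist} bounds the PIT error by $(m'-1)/n'$. In the other case, $L$ is a positive multiple of column $T(Z)$ of $V$. For every $z\in S_b$, the law of $T(z)$ over $U$ is row $b$ of $M$. Hence the law of $T(Z)$ given $\theta=j$ and $W_0$ is row $j$ of $W\E(M\mid W_0)$. By Lemma~\ref{lem:exact}, the PIT error is at most $\|V-W\E(M\mid W_0)\|$. Averaging over $W_0$ and using Lemma~\ref{lem:sim} gives both calibration bounds.

\emph{Accuracy.} Put $\bar p_j=\sum_bW_{jb}g_b$ and $\tilde p_j=\sum_bV_{jb}g_b$. Outside a null set, $f_j/f$ varies by at most $k\eps$ on each cell. By \eqref{eq:proj} and \eqref{eq:target},
\[
\|\bar p_j-f_j\|_1\le\|P_j-f_j\|_1+2k\eps,\qquad \E\|\tilde p_j-\bar p_j\|_1\le2\eps+\sqrt{m/n'}\le C\eps .
\]
It remains to show that $\E\|\hat q_j-\bar p_j\|_1\le C\eps$.

In the degenerate case, note that $\tilde p_j=(s_b)_j\,g$ on $S_b$. By \eqref{eq:flat}, there is a function $\phi$, constant on merged cells, with $\|\tilde p_j-\phi g\|_1\le C\eps$. Also, $P_j$ and $\bar p_j$ give the same mass to each merged cell. Thus \eqref{eq:proj} yields
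\[
\E\bigl(\|\hat q_j-\bar p_j\|_1\mid W_0\bigr)\le\sqrt{m/n'}+2\|\bar p_j-\tilde p_j\|_1+C\eps .
\]
In the other case, $\hat q_j=\tilde p_j\,w_b/(wM)_b$ on $S_b\cap\{T=b\}$. Using $V_{jb}\le kw_b$ and $\|wM-w\|_1\le2\eps$, we get
\[
\int\min\{\hat q_j,\tilde p_j\}\ge\sum_bV_{jb}M_{bb}\min\Bigl\{1,\frac{w_b}{(wM)_b}\Bigr\}
\ge1-\eps-\sum_bV_{jb}\frac{|(wM)_b-w_b|}{w_b}\ge1-(2k+1)\eps .
\]
Hence $\|\hat q_j-\tilde p_j\|_1\le(4k+2)\eps$, which completes the proof.
\end{proof}

\section{From undercoverage to two-sided identities}\label{sec:identities}
A conformal interval is made valid by widening it slightly, and one might hope to do the same by tempering a likelihood. The next proposition explains why this fails. The inequalities imposed by different priors constrain each other, and together they force approximate equalities. For a binary outcome and a fixed prior, \citet{gneiting} showed that an exactly uniform PIT forces conditional calibration. Here we have only an inequality at one level, but the prior may vary.

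In this section $L$ is any random vector in $[0,\infty)^k$, with law $\prob_j$ and expectation $\E_j$ when $\theta=j$. Constants depend only on $k$ and $\alpha$. Put $\rho=2/\alpha-1>1$, let $I$ be the least integer with $\rho^{2I}\ge8$, and set
\[
\lambda_0=\rho^{2I},\qquad\lambda_1=\rho^2\lambda_0,\qquad\kappa=1/(2k\rho\lambda_1).
\]

\begin{definition}[Truncated likelihood]
Let $\tilde L=L$ if all entries of $L$ are positive and all their ratios are less than $\lambda_1$, and let $\tilde L=\one$ otherwise. For a function $f$ of $\tilde L$ that is homogeneous of degree one, put
\[
\mu_j[f]=\E_j[f/\tilde L_j]-\E_{j+1}[f/\tilde L_{j+1}],\qquad j=1,\dots,k-1 .
\]
\end{definition}
If $\tilde L$ were an exact likelihood, every $\mu_j$ would vanish.

\begin{proposition}\label{prop:hinge}
Suppose that $\prob_i\le3\prob_j$ as measures for all $i,j$, and that $\Und\le\delta$. Then, for every $j<k$,
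\begin{equation}\label{eq:linear}
|\mu_j[\tilde L_i]|\le C\delta\qquad(i=1,\dots,k).
\end{equation}
Moreover, if $c_j,c_{j+1}\in[\frac12,2]$ and all other $c_i$ lie in $[0,\kappa]$, then
\begin{equation}\label{eq:hinge}
\Bigl|\mu_j\Bigl[\Bigl(\sum_{i\le j}c_i\tilde L_i-\sum_{i>j}c_i\tilde L_i\Bigr)_+\Bigr]\Bigr|\le C\delta .
\end{equation}
\end{proposition}
\begin{proof}
We describe priors by unnormalized weights and proceed in three steps.

\smallskip\noindent\emph{Step 1: truncation is rare.}
Take any two classes and call them $1$ and $2$, in their given order. Put $\Lambda=L_2/L_1\in[0,\infty]$, with $0/0=1$, and
\[
N(s)=\E_1[1\wedge s\Lambda]-\E_2[\Lambda^{-1}\wedge s],\qquad s>0 .
\]
Under the weights $(1,s)$, the quantity $\prob(H_\pi\le u\mid\theta,L)-u$ equals $\min\{1-u,us\Lambda\}$ if $\theta=1$, and $-\min\{u,(1-u)/(s\Lambda)\}$ if $\theta=2$. Thus
\[
(1+s)\{\prob(H_\pi\le u)-u\}=(1-u)\,N\bigl(su/(1-u)\bigr).
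\]
Since $\alpha/2=1/(1+\rho)$, the coverage assumption gives
\begin{equation}\label{eq:chain}
N(\rho s)-\rho N(s/\rho)\ge-C(1+s)\delta .
\end{equation}
In other words, on any fixed range of integers $i$, the sequence $\rho^{-i}N(\rho^{2i})$ is non-decreasing up to an error $C\delta$. Define
\begin{align*}
a(\lambda)&=\lambda N(1/\lambda)=\E_1[\Lambda\wedge\lambda]-\E_2[1\wedge(\lambda/\Lambda)],\\
b(\lambda)&=-N(\lambda)=\E_2[\Lambda^{-1}\wedge\lambda]-\E_1[1\wedge\lambda\Lambda].
\end{align*}
Comparing the indices $-I-1<-I<I<I+1$ yields
\begin{equation}\label{eq:three}
a(\lambda_1)\le\rho a(\lambda_0)+C\delta,\qquad a(\lambda_0)+b(\lambda_0)\le C\delta,\qquad b(\lambda_1)\le\rho b(\lambda_0)+C\delta .
\end{equation}
Consequently $\{a(\lambda_1)-a(\lambda_0)\}+\{b(\lambda_1)-b(\lambda_0)\}\le C\delta$. The variable $\Delta=\Lambda\wedge\lambda_1-\Lambda\wedge\lambda_0$ is non-negative and vanishes unless $\Lambda>\lambda_0$. Using $\prob_2\le3\prob_1$, we find
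\[
a(\lambda_1)-a(\lambda_0)\ge\E_1\Delta-\E_2\Delta/\lambda_0\ge\tfrac12(\lambda_1-\lambda_0)\,\prob_1(\Lambda\ge\lambda_1).
\]
Symmetrically, $b(\lambda_1)-b(\lambda_0)\ge\frac12(\lambda_1-\lambda_0)\prob_2(\Lambda\le1/\lambda_1)$. Both probabilities are therefore at most $C\delta$. A union bound over pairs and the domination assumption give $\prob_j(L\ne0,\ \tilde L\ne L)\le C\delta$ for every $j$. Replacing $L=0$ by $\one$ changes no posterior. Hence $\tilde L$ has undercoverage at most $C\delta$. For the rest of the proof we write $L$ for $\tilde L$.

\smallskip\noindent\emph{Step 2: linear functions.}
Now $a(\lambda)=\E_1\Lambda-1=:a$ and $b(\lambda)=\E_2\Lambda^{-1}-1=:b$ for all $\lambda\ge\lambda_1$. The inequalities \eqref{eq:three}, with $I+1$ in place of $I$, give $a\ge-C\delta$, $a+b\le C\delta$ and $b\ge-C\delta$. Thus $|\E_j[L_i/L_j]-1|\le C\delta$ for all $i,j$, which proves \eqref{eq:linear}.

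\smallskip\noindent\emph{Step 3: hinge functions.}
For weights $\pi$, put $A_i=\sum_{l\le i}\pi_lL_l$, $B_i=\sum_{l>i}\pi_lL_l$ and
\[
m_i=\min\{(1-u)A_i,uB_i\}=\min\{A_i,uA_k\}-uA_i .
\]
By the definition of $H_\pi$, we have $\pi_i\{\prob(H_\pi\le u\mid\theta=i,L)-u\}=(m_i-m_{i-1})/L_i$, and $m_0=m_k=0$. Take expectations, sum over $i$, and subtract the results for the two levels. This gives
\begin{equation}\label{eq:sum}
\sum_{i=1}^{k-1}\mu_i\bigl[\min\{A_i,\rho B_i\}-\min\{\rho A_i,B_i\}\bigr]\ge-C\|\pi\|_1\delta .
\end{equation}
Choose $\pi=(c_1,\dots,c_j,sc_{j+1},\dots,sc_k)$ with $s>0$. For $i<j$ we have $A_i\le k\kappa\lambda_1L_j\le B_i/\rho$, so the $i$th bracket equals $-(\rho-1)A_i$. For $i>j$ we have $B_i\le sk\kappa\lambda_1L_{j+1}\le A_i/\rho$, so it equals $(\rho-1)B_i$. By Step~2, these terms are $O((1+s)\delta)$.

Put $A=\sum_{i\le j}c_iL_i$ and $B=\sum_{i>j}c_iL_i$. The remaining term of \eqref{eq:sum} shows that $N^*(s)=\mu_j[\min\{A,sB\}]$ satisfies \eqref{eq:chain}. There is an integer $I^*$, depending only on $k$ and $\alpha$, with $\rho^{-2I^*}\le A/B\le\rho^{2I^*}$. At $s=\rho^{\pm2I^*}$ the minimum is linear in $L$, so $|N^*(s)|\le C\delta$. Comparing the indices $-I^*\le0\le I^*$ gives $|N^*(1)|\le C\delta$. Since $(A-B)_+=A-\min\{A,B\}$, this proves \eqref{eq:hinge}.
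\end{proof}

\section{The lower bound}\label{sec:lower}
The difficult models contain two classes with almost the same law, as two neighbouring energy labels might have. The other $r$ classes force an accurate likelihood to distinguish about $\eps^{-r}$ regions. In each region the two similar classes differ by an amount too small to detect. By \eqref{eq:hinge}, the method must still report this difference almost without bias. By \eqref{eq:linear}, it must also shrink its report as a posterior mean would. The conflict is a quantitative relative of the fact that a Bayes estimator cannot be unbiased \citep{bickel}. We realize it on a hypercube of models, as in Assouad's method \citep{tsybakov}.

\begin{theorem}\label{thm:lower}
Let $r$ be an integer with $1\le r\le\min\{d,k-2\}$. There are $t,c\in(0,1)$, depending only on $r$ and $\alpha$, with the following property. For $n^{-1/(2r+3)}\le\ell\le1/4$, consider the finite family of models $P^\sigma\in\mathcal F$ in \eqref{eq:family}. Every density method with $\max_j\E\|\hat q_j-p_j\|_1\le t\ell$ on this family satisfies
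\[
\max_\sigma\Und(P^\sigma)\ge\frac c{n\ell^r}.
\]
\end{theorem}
\begin{proof}
We choose $t\in(0,1)$ at the end. Until then, no constant depends on $t$, $\ell$ or $n$.

\smallskip\noindent\emph{Step 1: a localized mixture of ridge functions.}
Take $\kappa$ and $\lambda_1$ from Section~\ref{sec:identities}, for $r+2$ classes. Let $\chi$ be a smooth probability density with compact support in $(0,\kappa')^r$, where $\kappa'=\min\{\kappa/2,1/(6r)\}$. Let $\varphi$ be the $(r+1)$st derivative of a smooth function supported in $[-1,1]$, chosen so that $\varphi'(0)\ne0$. Define
\[
\Psi(y,v)=\int\chi(a)\,\varphi(\langle a,y\rangle-v)\,da,\qquad y\in\R^r,\ v\in\R .
\]
Integrating by parts $r+1$ times in the variable $a_i$ for which $|y_i|$ is largest gives
\begin{equation}\label{eq:decay}
|\Psi(y,v)|+|\nabla\Psi(y,v)|\le C(1+|y|)^{-r-1}\quad\text{for all }y,v .
\end{equation}
Since $\nabla_y\Psi(0,0)=\varphi'(0)\int a\chi(a)\,da\ne0$, the function $\Psi(\cdot,0)$ is not constant near $0$. We can therefore fix a smooth $\zeta$, supported in $(-\frac12,\frac12)^r$, with
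\[
\int\zeta=0,\qquad|\zeta|\le1,\qquad|\nabla\zeta|\le1,\qquad c_0:=\int\zeta(y)\Psi(y,0)\,dy>0 .
\]

\smallskip\noindent\emph{Step 2: the models.}
Put $x(z)=(\frac12+z_1,\dots,\frac12+z_r)$. Let $x_1,\dots,x_m$ be the centres of a grid of $m=\lfloor1/\ell\rfloor^r$ cubes of side $\ell$ in $[\frac12,\frac32]^r$, so that $2^{-r}\le m\ell^r\le1$. For $\sigma\in\{-1,1\}^m$, set
\[
h_\sigma(z)=\eta\sum_b\sigma_b\,\zeta\Bigl(\frac{x(z)-x_b}\ell\Bigr),\qquad\eta=\frac t{\sqrt{n\ell^r}}\le t\ell^{(r+3)/2}\le t\ell .
\]
The model $P^\sigma$ has densities
\begin{equation}\label{eq:family}
p_i=\tfrac12+z_i\ \ (i\le r),\qquad p_{r+1}=1-h_\sigma,\qquad p_{r+2}=1+h_\sigma,\qquad p_i=1\ \ (i>r+2).
\end{equation}
They are $1$-Lipschitz with values in $[\frac12,\frac32]$. As the test point is independent of the fitted densities, the laws of $L$ satisfy $\prob_i\le3\prob_j$. Put $\delta=\max_\sigma\Und(P^\sigma)$. We use only priors on the first $r+2$ classes.

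At each $z$, truncate $(\hat q_1(z),\dots,\hat q_{r+2}(z))$ as in Section~\ref{sec:identities} and rescale it to the form $(X(z),1-D(z),1+D(z))$. Then $X\in[0,\lambda_1]^r$ and $1-D^2\ge1/\lambda_1$. Write $\mathcal E_\sigma[F]=\E_{P^\sigma}\int F(z)\,dz$, write $\mathcal E$ for its average over uniform $\sigma$, and put $\|F\|_{\mathcal E}=\mathcal E[F^2]^{1/2}$. For a homogeneous $f$, evaluated at the rescaled vector,
\[
\mu_{r+1}[f]=\mathcal E_\sigma\Bigl[f\Bigl(\frac{1-h_\sigma}{1-D}-\frac{1+h_\sigma}{1+D}\Bigr)\Bigr]=2\,\mathcal E_\sigma\Bigl[f\,\frac{D-h_\sigma}{1-D^2}\Bigr].
\]
Apply \eqref{eq:linear} to $\tilde L_{r+2}-\tilde L_{r+1}$, and \eqref{eq:hinge} with coefficients $(2a,1-s,1+s)$. For $a\in[0,\kappa']^r$ and $|s|\le\frac12$ we obtain
\begin{equation}\label{eq:tests}
\Bigl|\mathcal E_\sigma\Bigl[D\,\frac{D-h_\sigma}{1-D^2}\Bigr]\Bigr|\le C\delta,\qquad
\Bigl|\mathcal E_\sigma\Bigl[(\langle a,X\rangle-D-s)_+\frac{D-h_\sigma}{1-D^2}\Bigr]\Bigr|\le C\delta .
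\end{equation}

\smallskip\noindent\emph{Step 3: the reported difference $D$ is small.}
Let $\bar\sigma_b$ and $\bar h$ be the conditional means of $\sigma_b$ and $h_\sigma$ given the calibration set. Fix all signs except $\sigma_b$, and let $Q_\pm$ be the two possible densities of the calibration set. Conditioning also on these other signs can only increase the second moment of the conditional mean. Hence
\[
\E\bar\sigma_b^2\le\max\int\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\max\int\bigl(\sqrt{Q_+}-\sqrt{Q_-}\bigr)^2\le2n\cdot2\eta^2\ell^r=4t^2 ,
\]
where the maxima are over the other signs. The last inequality uses subadditivity of the squared Hellinger distance and $(\sqrt{1+v}-\sqrt{1-v})^2\le2v^2$. The bumps have disjoint supports, so $\|\bar h\|_{\mathcal E}\le2t\eta$.

The function $D$ depends only on the calibration set and on independent randomization. The first bound in \eqref{eq:tests} therefore gives
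\[
\|D\|_{\mathcal E}^2\le\mathcal E\Bigl[\frac{D^2}{1-D^2}\Bigr]\le C\delta+\mathcal E\Bigl[\frac{D\bar h}{1-D^2}\Bigr]\le C\delta+2\lambda_1t\eta\,\|D\|_{\mathcal E},
\]
and so
\begin{equation}\label{eq:small}
\|D\|_{\mathcal E}\le C\sqrt\delta+Ct\eta .
\end{equation}

\smallskip\noindent\emph{Step 4: the reported difference $D$ is large.}
For $a$ in the support of $\chi$, put
\[
\psi_{a,\sigma}(v)=\sum_b\sigma_b\,\varphi\Bigl(\frac{v-\langle a,x_b\rangle}\ell\Bigr).
\]
Since $|\langle a,x_b\rangle|\le\frac14$ and $\ell\le\frac14$, this function is supported in $[-\frac12,\frac12]$. Thus $\psi_{a,\sigma}(v)=\int_{-1/2}^{1/2}\psi_{a,\sigma}''(s)(v-s)_+\,ds$ for all $v$. By the Cauchy--Schwarz inequality and independence of the signs, the average of $\|\psi_{a,\sigma}''\|_1$ over $\sigma$ is at most $(m\ell^{-3})^{1/2}\|\varphi''\|_2\le C\ell^{-(r+3)/2}\le C/\eta$. Define
\[
\Gamma_\sigma(X,D)=\frac1{1-D^2}\int\chi(a)\,\psi_{a,\sigma}(\langle a,X\rangle-D)\,da
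=\frac1{1-D^2}\sum_b\sigma_b\Psi\Bigl(\frac{X-x_b}\ell,\frac D\ell\Bigr).
\]
Summing \eqref{eq:decay} over the grid shows that, on the convex set $\{1-D^2\ge1/\lambda_1\}$, the function $\Gamma_\sigma$ is bounded by $C$ and is $C/\ell$-Lipschitz. Integrate the second expression in \eqref{eq:tests} against $\chi(a)\psi''_{a,\sigma}(s)$ and average over $\sigma$. This gives $|\mathcal E[(D-h_\sigma)\Gamma_\sigma(X,D)]|\le C\delta/\eta$, and hence
\begin{equation}\label{eq:up}
\mathcal E[h_\sigma\Gamma_\sigma(X,D)]\le C\|D\|_{\mathcal E}+C\delta/\eta .
\end{equation}

We bound the left side from below using accuracy. At every $z$,
\[
|X-x|+|D-h_\sigma|\le C\sum_{j\le r+2}|\hat q_j-p_j| .
\]
Indeed, if the sum is at most $\frac14$, then these $\hat q_j$ lie in $[\frac14,\frac74]$. No truncation occurs, and the rescaling is a Lipschitz map that fixes the true density vector. If the sum exceeds $\frac14$, we use that the left side is bounded. It follows that $\mathcal E[|X-x|+|D|]\le C(t\ell+\eta)\le Ct\ell$. On the other hand, independence of the signs gives
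\[
\mathcal E[h_\sigma\Gamma_\sigma(x,0)]=\eta\,m\ell^rc_0\ge2^{-r}c_0\eta .
\]
Since $|h_\sigma|\le\eta$ and $\Gamma_\sigma$ is $C/\ell$-Lipschitz, we conclude that
\begin{equation}\label{eq:down}
\mathcal E[h_\sigma\Gamma_\sigma(X,D)]\ge2^{-r}c_0\eta-Ct\eta .
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.}
Combining \eqref{eq:small}, \eqref{eq:up} and \eqref{eq:down}, and dividing by $\eta$, we get
\[
2^{-r}c_0\le Ct+C\frac{\sqrt\delta}\eta+C\frac\delta{\eta^2}.
\]
Fix $t$ so that $Ct\le2^{-r-1}c_0$. Then $\delta/\eta^2$ is bounded below by a positive constant, and $\eta^2=t^2/(n\ell^r)$.
\end{proof}

To rule out the conformal rate, uniform accuracy is not needed. Consistency at one model is enough.

\begin{corollary}\label{cor:consistent}
Let $k\ge3$. Suppose that a sequence of density methods satisfies $\max_j\E\|\hat q_j-p_j\|_1\to0$ at the model $P^0$ with densities $(\frac12+z_1,1,\dots,1)$. Then, for every $\alpha\in(0,1)$,
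\[
n\sup_{P\in\mathcal F}\Und(P)\to\infty .
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:lower} with $r=1$ and a fixed $\ell\le1/4$. The likelihood ratio of the calibration set under $P^\sigma$ against $P^0$ has second moment at most $(1+\eta^2)^{2n}\le e^{2t^2/\ell}$ under $P^0$. The $L^1$ loss is bounded and $\eta\to0$. By the Cauchy--Schwarz inequality, the risk therefore tends to zero uniformly over $\sigma$. Hence $\liminf_nn\sup_{\mathcal F}\Und\ge c/\ell$, and $\ell$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take $\eps_0=t/4$ and $\ell=\eps/t$ in Theorem~\ref{thm:lower}. Its condition on $n$ holds because $\nu\ge2r+3$. The middle inequality follows from $\Und\le2\Cal$.

For the upper bound, first use \eqref{eq:hist} with $g=1$ and $m=\lceil2\sqrt d/\eps\rceil^d$ equal cubes. On $\mathcal F$, the bias is at most $\eps/2$. By \eqref{eq:proj}, the stochastic error is at most $\eps/2$ once $n\ge C\eps^{-d-2}$. Theorem~\ref{thm:hist} gives $\Cal\le C/(n\eps^d)$, which settles the case $d\le k-2$.

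If $d>k-2$, compute such a histogram with accuracy $\eps/8$ from half of the sample. Mix it with the uniform density, with weight $\eps/16$, to obtain positive densities $f_j$ with $\E\|f_j-p_j\|_1\le\eps/4$ on $\mathcal F$. Conditionally on these, apply Theorem~\ref{thm:wrapper} to the other half, with a sufficiently small constant multiple of $\eps$. The risk is at most $2\E\|f_j-p_j\|_1+\eps/2\le\eps$. For $k\ge3$ the calibration bound is the one claimed. For $k=2$ we use the exponent $\gamma+1$, which absorbs the halving of the sample.
\end{proof}

\begin{remark}[Scope]
For $k\ge3$, $\eps\le\eps_0$ and large $n$, taking $\ell=\max\{\eps/t,n^{-1/(2r+3)}\}$ in Theorem~\ref{thm:lower} gives the lower bound
\[
c\min\bigl\{1/(n\eps^r),\ n^{-(r+3)/(2r+3)}\bigr\}
\]
with no further relation between $n$ and $\eps$. We do not know whether it is sharp outside the range of Theorem~\ref{thm:main}. For a scalar response, this leaves open the accuracies between $n^{-1/3}$ and $n^{-1/5}$, where the optimal error lies between the orders $n^{-4/5}$ and $1/(n\eps)$. The upper bounds use independent sampling within classes and are marginal over covariates. They do not cover priors that vary freely with $x$.
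\end{remark}

\appendix
\section{Proof of the simulation lemma}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We solve $WM=V$ by iterative refinement, using a fresh batch at each step. Throughout, we work on the event that $W_0$ is not degenerate. Write $|\cdot|_\infty$ for the largest absolute entry of a matrix, so that $|AB|_\infty\le\|A\|\,|B|_\infty$.

\smallskip\noindent\emph{Step 1: the iteration.}
The convex set $W_0[-1,1]^m$ has support function $v\mapsto\|v^\top W_0\|_1\ge\eps\|v\|_1$, so it contains $[-\eps,\eps]^k$. Hence there is an $m\times k$ matrix $R$ with $W_0R=I$ and $\|R\|\le k/\eps$. Define
\[
M_i=M_{i-1}+R(V-W_iM_{i-1}),\qquad i=1,\dots,J .
\]
By induction, $M_i\one=\one$ and $\|M_i\|\le(3k/\eps)^i$. Set $M=M_J$ if $|M_J-M_0|_\infty\le\eps/(2m)$, and $M=M_0$ otherwise. In either case $M$ is stochastic, with positive entries and $M_{bb}\ge1-\eps$.

The residuals $\Delta_i=V-WM_i$ satisfy $\Delta_0=(1-\eps)(W_0-W)$ and
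\begin{equation}\label{eq:rec}
\Delta_i=(I-WR)\Delta_{i-1}+WR\,(W_i-W)M_{i-1}.
\end{equation}
The last term has mean zero given the earlier batches. Therefore $\E(\Delta_J\mid W_0)=(I-WR)^J\Delta_0$.

\smallskip\noindent\emph{Step 2: the iterates stay stochastic.}
Put $\xi=n^{-1/2}\log n$ and $\beta=km\xi/\eps^2$. Since $m\le(2k/\eps)^{k-1}$ and $n\ge\eps^{-(2k+3)}$, we have $\beta\le C_kn^{-1/(4k+6)}\log n$. If the constant in Theorem~\ref{thm:wrapper} is large enough, then $\beta\le1/(6J)$ and $\beta^J\le n^{-\gamma}/2$. Let $\mathcal G$ be the event that
\[
|W_0-W|_\infty\le\xi\quad\text{and}\quad|(W_i-W)M_{i-1}|_\infty\le\xi\quad(i=1,\dots,J).
\]
The first inequality gives $\|I-WR\|=\|(W_0-W)R\|\le km\xi/\eps\le\beta\le1/4$. As long as the inequalities hold up to index $i$, \eqref{eq:rec} gives by induction
\[
|\Delta_i|_\infty\le2\xi,\qquad|M_i-M_{i-1}|_\infty=\bigl|R\{\Delta_{i-1}-(W_i-W)M_{i-1}\}\bigr|_\infty\le\frac{3k\xi}\eps\le\frac\eps{2Jm}.
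\]
In particular $M_i$ is then stochastic, and $M=M_J$ on $\mathcal G$. When $M_{i-1}$ is stochastic, each entry of $W_iM_{i-1}$ is conditionally an average of $n'$ independent variables in $[0,1]$. Apply Hoeffding's inequality at the first index where an inequality fails. The probability that $W_0$ is not degenerate and $\mathcal G$ fails is at most
\[
p_n=2(J+1)km\,e^{-2n'\xi^2}\le2(J+1)km\,e^{-(\log n)^2/(J+1)} .
\]

\smallskip\noindent\emph{Step 3: the bias.}
We claim that
\[
\|V-W\E(M\mid W_0)\|\le\beta^J+2(3k/\eps)^J\,\prob(\mathcal G^c\mid W_0).
\]
If $|W_0-W|_\infty\le\xi$, this follows from $V-WM=\Delta_J+W(M_J-M)$, Step~1 and $\|\Delta_0\|\le m\xi\le1$. Otherwise the conditional probability equals $1$, and the left side is at most $2$. The expectation in the lemma is thus at most $n^{-\gamma}/2+2(3k/\eps)^Jp_n$. Both $m$ and $1/\eps$ are bounded by fixed powers of $n$. Hence the second term is at most $n^{-\gamma}/2$ once $n$ exceeds a constant depending only on $k$ and $\gamma$.
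\end{proof}

\end{document}
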